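# Differentially Private Sampling from Many Users via Wasserstein Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to release one sample whose law is close in Wasserstein distance to the average of $n$ users' distributions, under differential privacy (DP). Takakura, Liew and Hasegawa proved that Wasserstein projection is minimax optimal for one user on a finite space, and left the central model open. We show that projection remains exactly minimax optimal for any number of users on any compact metric space. Our main result determines the minimax error up to absolute constants, independent of the space, $n$, the privacy budget $\varepsilon$ and the Wasserstein order $p$. On $s$-dimensional cubes and spheres, the error has order $\lceil n\min\{\varepsilon,1\}\rceil^{-1/\max\{p,s\}}e^{-\varepsilon/(s+p)}$, with no logarithmic factor. On finite spaces, the optimal order is attained in polynomial time by a projection whose base measure depends on the data.

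## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what an output can reveal about any one user. In *private sampling*, the output is a single random point whose law should resemble the data. Husain et al. (2020) and Park et al. (2024) studied this problem under local differential privacy (LDP), measuring error by $f$-divergences.

Takakura, Liew and Hasegawa (2026) introduced the Wasserstein version. Their main theorem says that, on a finite metric space, projecting the input onto a suitable polytope minimizes the worst-case error among all LDP mechanisms. It leaves two questions.

- *Number of users.* The theorem concerns one user. Its authors ask for an extension to the central model, where a curator holds the data of many users.
- *Size of the error.* The optimum is given as the value of a convex program, and by a scalar equation on the sphere. Its dependence on a general geometry is not identified.

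The natural approaches to $n$ users do not give the optimal bound. Consider $[0,1]$ with $p=1$ and $2/n\le\varepsilon\le1$. Running the optimal local mechanism on a random user, with the larger budget that subsampling permits, gives error of order $(n\varepsilon)^{-1/2}$. Sampling from the private measure of Boedihardjo et al. (2024) gives $O(\log^{3/2}(n\varepsilon)/(n\varepsilon))$. We show that the optimum is $\Theta(1/(n\varepsilon))$, as a special case of a formula for all compact metric spaces.

We make three contributions.

- We extend the exact minimax optimality of Wasserstein projection to every $n$ and every compact metric space.
- We determine the minimax error up to absolute constants, for every $n$, $\varepsilon$, $p$ and output set. No doubling or dimension assumption is needed. The lower bound also holds for $(\varepsilon,\delta)$-DP with $\delta\le1/(6n)$.
- We construct an explicit base measure for which one Wasserstein projection attains this order.

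### 1.1 Related Work

**Sampling in the local model.** The closest work is Takakura et al. (2026), whose objective and projection step we use. Under $f$-divergences, Ghoukasian et al. (2025) treat functional LDP and local minimax risk, and Asoodeh (2026) treats multiple samples.

**Sampling in the central model.** Raskhodnikova et al. (2021) showed that $\Theta(k/(\alpha\varepsilon))$ i.i.d. records are necessary and sufficient for total variation error $\alpha$ on $k$ points, when $\varepsilon\le1$. Tasnim et al. (2025) give further samplers for finite alphabets, and Ghazi et al. (2023) treat Gaussian and product distributions. Our lower bound develops an idea of Raskhodnikova et al.: privacy forces a sampler to put mass outside the support of the data.

**Private measures in Wasserstein distance.** Sampling from a private synthetic measure is a private sampling mechanism. Besides the interval bound above, this gives error $O((n\varepsilon)^{-1/s})$ for $p=1$ on $[0,1]^s$, $s\ge2$ (He et al., 2023). Our upper bound in that case was therefore known for $\varepsilon\le1$. On general spaces, Boedihardjo et al. (2024) give $W_1$ bounds with logarithmic losses. Feldman et al. (2024) and He (2026) adapt to the input. Lower bounds for releasing a whole measure do not apply to releasing one sample.

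**Borrowed tools.** We use the nested partitions of Christ (1990). Our bandwidth $\rho_T$ is essentially the normalizing constant of the exponential mechanism for quantiles (Smith, 2011), used in the manner of smooth sensitivity (Nissim et al., 2007). The radius $R_\pi$ below is the one underlying the distance to a measure of Chazal et al. (2011).

### 1.2 Notation

Throughout, $(\mathcal X,d)$ is a compact metric space, rescaled to have diameter $1$, and $1\le p<\infty$. The output set $\mathcal V\subseteq\mathcal X$ is nonempty and closed, and $\Delta=\max_x d(x,\mathcal V)$. Balls $B(x,r)$ are open. We write $\mathcal P(\cdot)$ for Borel probability measures, $\delta_x$ for a point mass and $[k]=\{1,\dots,k\}$. Inequalities between measures hold setwise. The letter $C$ denotes absolute constants.

## 2 Preliminaries

### 2.1 Wasserstein Distance

The quantity $W_p^p(\nu,\mu)$ is the minimum of $\int d(x,y)^p\,d\gamma$ over couplings $\gamma$ of $\nu$ and $\mu$. It is jointly convex, and $W_p$ metrizes weak convergence on $\mathcal P(\mathcal X)$.

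### 2.2 Wasserstein Projection in the Local Model

A finite base measure $m$ on $\mathcal V$ defines the LDP polytope
$$Q_{m,\varepsilon}=\{\nu\in\mathcal P(\mathcal V):e^{-\varepsilon/2}m\le\nu\le e^{\varepsilon/2}m\}.$$
The mechanism of Takakura et al. (2026) samples from a $W_p$-nearest point of $Q_{m,\varepsilon}$ to its input. They prove that every $\varepsilon$-LDP mechanism is dominated by such a projection, and that some $m$ is minimax optimal when $\mathcal X$ is finite.

## 3 Proposed Method: Projection with Data-Dependent Base Measures

### 3.1 Generalized Problem Formulation

User $i\in[n]$ holds $\mu_i\in\mathcal P(\mathcal X)$. A mechanism $\mathcal M:\mathcal P(\mathcal X)^n\to\mathcal P(\mathcal V)$ releases one sample from $\mathcal M[\boldsymbol\mu]$. It is *$(\varepsilon,\delta)$-DP* if
$$\mathcal M[\boldsymbol\mu](A)\le e^\varepsilon\mathcal M[\boldsymbol\mu'](A)+\delta$$
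for all Borel sets $A$ and all inputs differing in one user. When $\delta=0$ we say $\varepsilon$-DP. Its worst-case error is
$$U[\mathcal M]=\sup_{\boldsymbol\mu}W_p(\mathcal M[\boldsymbol\mu],\bar\mu),\qquad \bar\mu=\frac1n\sum_i\mu_i.$$
Let $U^*_{n,\varepsilon,\delta}$ be the infimum of $U$ over $(\varepsilon,\delta)$-DP mechanisms. The case $n=1$, $\delta=0$ is the problem of Takakura et al.

### 3.2 Leave-One-Out Projection Mechanism

We let the base measure that protects user $i$ depend on the other users' inputs $\boldsymbol\mu_{-i}$. Call a family $\boldsymbol m=(m_{i,\boldsymbol\mu_{-i}})$ *admissible* if all the intersections below are nonempty, and define
$$\mathcal M_{\boldsymbol m,\varepsilon}[\boldsymbol\mu]\in\arg\min\Big\{W_p(\nu,\bar\mu):\nu\in\bigcap_{i=1}^nQ_{m_{i,\boldsymbol\mu_{-i}},\varepsilon}\Big\}.$$

**Proposition 1 (Uniform optimality).** *Every $\mathcal M_{\boldsymbol m,\varepsilon}$ is $\varepsilon$-DP. For every $\varepsilon$-DP mechanism $\mathcal M$, some admissible $\boldsymbol m$ satisfies $W_p(\mathcal M_{\boldsymbol m,\varepsilon}[\boldsymbol\mu],\bar\mu)\le W_p(\mathcal M[\boldsymbol\mu],\bar\mu)$ for all $\boldsymbol\mu$.*

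The proof, in Appendix B, applies the argument of Takakura et al. to one user at a time.

### 3.3 Minimax Optimality and Optimal Error

Fix an integer $N\ge1$ and a real $K\ge1$. For a finitely supported $\pi\in\mathcal P(\mathcal X)$ with at least two atoms, and an atom $a$, put
$$r_\pi(a)=d(a,\operatorname{supp}\pi\setminus\{a\}),\qquad R_\pi(a)=\max\Big\{R\ge0:\pi(B(a,R))\le\frac1{2N}\Big\}.$$
Define
$$\Gamma(N,K)=\sup_\pi\sum_{a\in\operatorname{supp}\pi}\min\Big\{\pi(a)\,r_\pi(a)^p,\ \frac{R_\pi(a)^p}{NK}\Big\}.$$

The two terms describe a choice at each atom when the users are drawn from $\pi$. A mechanism that ignores $a$ moves mass $\pi(a)$ by about $r_\pi(a)$. A mechanism able to report $a$ must keep mass about $1/(NK)$ there even when the nearest user is $R_\pi(a)$ away.

**Theorem 2 (Minimax optimality and optimal error).** *Let $n\ge1$, $\varepsilon>0$ and $N=\lceil n\min\{\varepsilon,1\}\rceil$.*

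*(a) There is an admissible $\boldsymbol m^*$ with $U[\mathcal M_{\boldsymbol m^*,\varepsilon}]=U^*_{n,\varepsilon,0}$.*

*(b) For every $0\le\delta\le1/(6n)$,*
$$\max\Big\{\Delta,\ \frac{\Gamma(N,e^\varepsilon)^{1/p}}{87}\Big\}\le U^*_{n,\varepsilon,\delta}\le U^*_{n,\varepsilon,0}\le\Delta+C\,\Gamma(N,e^\varepsilon)^{1/p}.$$

Appendices B, C and E contain the proof. For $n=1$ and finite $\mathcal X$, part (a) is the minimax theorem of Takakura et al. Part (b) is the main new result. The range of $\delta$ is optimal up to a constant: sampling from $\bar\mu$ is $(0,1/n)$-DP and has no error.

In the following corollaries, $\mathcal V=\mathcal X$, and $N$ and $\delta$ are as in Theorem 2. They are proved in Appendix F.

**Corollary 3 (High privacy).** *For $\varepsilon\le1$, up to absolute constants,*
$$U^*_{n,\varepsilon,\delta}\asymp\Big(\frac1N\sup_{A\subseteq\mathcal X,\ 2\le|A|\le N+1}\ \sum_{a\in A}d(a,A\setminus\{a\})^p\Big)^{1/p}.$$

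**Corollary 4 (Explicit rates).** *Suppose that, for some $s>0$, a measure $\lambda\in\mathcal P(\mathcal X)$ satisfies $\kappa^{-1}r^s\le\lambda(B(x,r))\le\kappa r^s$ for all $x$ and $0<r\le1$. Then, for all $n$ and $\varepsilon$,*
$$U^*_{n,\varepsilon,\delta}\asymp N^{-1/\max\{p,s\}}\,e^{-\varepsilon/(s+p)},$$
*with constants depending only on $s$ and $\kappa$. On $k$ points with the discrete metric, where $W_1$ is total variation, the error for $p=1$ has order $\min\{1,ke^{-\varepsilon}/N\}$.*

The first statement covers cubes, spheres and compact connected Riemannian manifolds. There is no logarithm even at the critical order $p=s$.

**Corollary 5 (I.i.d. records).** *Let $\varepsilon\le1$. Consider $\varepsilon$-DP algorithms that receive $n$ i.i.d. records from $\mu$ and output one point. The minimax $W_p$ distance between $\mu$ and the marginal law of the output also has the order given in Corollary 3.*

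## 4 Efficient Implementation

We now construct the base measure behind the upper bound. In this section $\mathcal X=\mathcal V$ is finite and user $i$ holds a point $x_i$. Appendix E reduces the general case to this one. The parameters are an integer $N\ge n$ and a power of two $K=2^h\ge1$. Put $\bar J=\lceil\log_2(2NK)\rceil$.

**Cells.** Lemma 7 provides nested partitions of $\mathcal X$ indexed by levels $j\in\mathbb Z$, trivial for $j\le0$. Equal sets at different levels count as different cells. A cell $v$ of level $j$ has weight $w_v=w_j=2^{-j}$ and a center $z_v\in v$, with
$$\operatorname{diam}(v)^p\le w_v,\qquad d(z_v,\mathcal X\setminus v)\ge w_v^{1/p}/64\quad\text{if }j\ge1.\tag{1}$$
Let $v_j(x)$ be the level-$j$ cell containing $x$.

**A public measure.** For $J\ge1$, build a measure $\sigma_J$ starting from zero. Visit the levels $J,J-1,\dots,1$. At each center $z_v$, add the least nonnegative mass that makes $\sigma_J(v)\ge w_v/K$. Fix $J\in[\bar J]$ minimizing $Nw_J+\sigma_J(\mathcal X)$, and put $\sigma=\sigma_J$.

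Call the level-$J$ cells *leaves*. Order them so that every coarser cell is a run of consecutive leaves.

**Windows.** Suppose the users are divided into *training* and *test* users. Let $T$ be the multiset of training points. Let $T[x,z]$ count its points in the leaves between those of $x$ and $z$, both included. Define
$$\rho_T(x)=w_J+\sum_z\sigma(z)\,2^{-T[x,z]},\qquad t(x)=\lfloor-\log_2\rho_T(x)\rfloor\le J.$$
The *window* of $x$ is the interval of levels $I(x)=[t(x)-h,t(x)]$. Define a measure on cells by
$$g_T(x)=\sum_{j\le J}4^{-\operatorname{dist}(j,I(x))}\,\delta_{v_j(x)}.$$

**Targets.** Let $D(x)=d(x,T)$, with $D\equiv1$ if $T$ is empty. Call $x$ *$j$-crowded* if $w_j\le(D(x)/32)^p$ and more than $Kw_j/D(x)^p$ level-$j$ cells meet $B(x,D(x)/8)$.

For $\ell\in[\bar J]$, let $\tau_\ell(x)$ be the least $j\ge1$ such that either $j=\ell$ or $v_j(x)$ contains a $(j+1)$-crowded point. Let $u_\ell(x)$ be the cell of $x$ at the level in $I(x)$ nearest to $\tau_\ell(x)$. Put
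$$\mathcal U_\ell=\{u_\ell(x):x\in\mathcal X\},\qquad L(u)=D(z_u)+w_u^{1/p}.$$
Choose $\ell$ to minimize
$$Nw_\ell+\frac1K\sum_{u\in\mathcal U_\ell}L(u)^p.\tag{2}$$
Write $\mathcal U=\mathcal U_\ell$, and call $u(x)=u_\ell(x)$ the *target* of $x$.

**Batches.** Assign each $u\in\mathcal U$ to a training user nearest to $z_u$, called its *owner*. If $T$ is empty, user 1 owns every cell. Sort each owner's cells by decreasing $L$, and cut the list into batches of $K$ cells, the last possibly smaller. All ties are broken by fixed rules.

The first and last batches of a list are *outer*, and the others are *inner*. A batch is *active* if it is outer or contains a test user's target. A test user is *alone* if the batch containing its target would be inactive without that user.

**Base measure.** The given division of users produces the sum of four measures on cells:
$$H_1=\sum_{i\text{ test, not alone}}\delta_{u(x_i)},\qquad H_2=\frac1K\sum_{u\text{ in an active batch}}\delta_u,$$
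$$H_3=\frac1K\sum_{i\text{ test}}g_T(x_i),\qquad H_4=\frac1{K^2}\max_{x\in\mathcal X}g_T(x).$$
The maximum is taken cell by cell. The first two measures provide accuracy. The last two hide changes in the first two.

> **Algorithm 1: Cross-fitted Wasserstein projection**
> 1. Color each user red or blue, independently and uniformly.
> 2. Form $H_1+H_2+H_3+H_4$ twice, once with each color as the training users.
> 3. Add the two measures and move the mass of each cell to its center. Call the result $H$.
> 4. Project $\frac1n\sum_i\delta_{x_i}$ in $W_p$ onto $\{\nu\in\mathcal P(\mathcal X):H/(36n)\le\nu\le H/n\}$, and release one sample.

The set in the last step is the LDP polytope $Q_{H/(6n),\log36}$. The levels $j\le0$ contribute geometric series. Thus computing $H$ takes polynomially many real-arithmetic operations in $|\mathcal X|$, $n$ and $\bar J$, and the projection is one linear program. The algorithm does not need the value of $\Gamma$.

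**Theorem 6 (Guarantee for Algorithm 1).** *The polytope in Algorithm 1 is always nonempty. The algorithm is $\log(288K)$-DP, and on every input its output law $\nu$ satisfies*
$$W_p^p\Big(\nu,\frac1n\sum_i\delta_{x_i}\Big)\le C^p\,\frac Nn\,\Gamma(N,K).$$

Appendix D contains the proof.

## 5 Conclusion

Wasserstein projection is minimax optimal in the central model once base measures may depend on the data. One geometric quantity determines its error, up to absolute constants, for every compact metric space and every choice of parameters.

**Limitations and Future Work.** The constant in the upper bound is large, and we report no experiments. The exactly optimal family in Theorem 2(a) comes from compactness, while Algorithm 1 is optimal only up to a constant. For one user on a finite space, the exact convex program of Takakura et al. remains preferable. We have not determined sharp leading constants or the error of releasing several samples.

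## A Auxiliary Results

For $1\le K\le K'$,
$$\Gamma(N,K')\le\Gamma(N,K)\le\frac{K'}K\Gamma(N,K'),\qquad \Gamma(N,K)\ge\frac1{2NK}.\tag{3}$$
The first two inequalities hold termwise. For the last, put masses $1/(2N)$ and $1-1/(2N)$ on two points at distance $1$.

**Lemma 7 (Christ's partitions).** *Every finite metric space of diameter $1$ has nested partitions satisfying (1), trivial for $j\le0$.*

*Proof.* Choose $Z_0\subseteq Z_1\subseteq\cdots$, where $Z_l$ is maximal with pairwise distances greater than $4^{-l}$. Eventually $Z_l=\mathcal X$. Link each point of $Z_{l+1}$ to a nearest point of $Z_l$. Every $x$ is then within $\frac43 4^{-l}$ of its ancestor in $Z_l$.

Suppose $z\in Z_l$ and $d(x,z)\le4^{-l}/6$. The ancestor of $x$ in $Z_{l+1}$ is within $4^{-l}/2$ of $z$, so it is linked to $z$.

For $j\ge1$, take the least $l\ge0$ with $\frac83 4^{-l}\le2^{-j/p}$. Partition $\mathcal X$ by ancestors in $Z_l$, and use those ancestors as centers. Minimality gives $4^{-l}/6>2^{-j/p}/64$, proving (1). For $j\le0$, use the single point of $Z_0$ as center. ∎

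**Lemma 8 (Weighted packings).** *Let $A\subseteq\mathcal X$ be finite, with numbers $r_a,R_a\in(0,1]$ and $q_a>0$. Suppose that, for every $a\in A$,*
$$d(a,a')\ge r_a\ \ (a'\in A\setminus\{a\}),\qquad q_ar_a^p\le\frac{R_a^p}K,\qquad\sum_{a'\in A\cap B(a,R_a)}q_{a'}\le1.$$
*Then $\sum_aq_ar_a^p\le2^{p+2}\max\{N,\sum_aq_a\}\,\Gamma(N,K)$.*

*Proof.* Let $M=\max\{N,\sum_aq_a\}$ and take two points at distance $1$. For one of them, say $o$, the set $A'=\{a\in A:d(a,o)\ge1/2\}$ carries at least half of $\sum_aq_ar_a^p$.

Put $\pi(a)=q_a/(2M)$ on $A'$ and the remaining mass at $o$. For $a\in A'$ we have $r_\pi(a)\ge r_a/2$. The ball $B(a,R_a/2)$ misses $o$ and has mass at most $1/(2N)$, so $R_\pi(a)\ge R_a/2$. Hence $a$ contributes at least $2^{-p}q_ar_a^p/(2M)$ to the sum defining $\Gamma$. ∎

## B Proof of Proposition 1 and Theorem 2(a)

An inequality between measures can be tested on nonnegative continuous functions, so it is preserved under weak limits. The polytopes are therefore compact, and the projections exist. If two inputs differ only in user $i$, both outputs lie in $Q_{m_{i,\boldsymbol\mu_{-i}},\varepsilon}$. This proves privacy.

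Now let $\mathcal M$ be $\varepsilon$-DP, and fix $i$ and $\boldsymbol\mu_{-i}$. The family of outputs obtained by varying $\mu_i$ is bounded above by $e^\varepsilon\nu$, for any member $\nu$. Its least upper bound $\nu^\vee$ in the lattice of finite measures thus satisfies $\nu\le\nu^\vee\le e^\varepsilon\nu$ for every member. Set $m_{i,\boldsymbol\mu_{-i}}=e^{-\varepsilon/2}\nu^\vee$. Then $\mathcal M[\boldsymbol\mu]$ belongs to all $n$ polytopes, so the projection is at least as accurate.

By Tychonoff's theorem, the $\varepsilon$-DP mechanisms form a nonempty compact set under pointwise weak convergence. The functional $U$ is a supremum of continuous functions, so it attains its minimum there. Applying Proposition 1 to a minimizer proves Theorem 2(a). ∎

## C Proof of the Lower Bound in Theorem 2(b)

Let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Placing all users at a point farthest from $\mathcal V$ gives $U[\mathcal M]\ge\Delta$.

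**Step 1: Groups.** Divide the users into $N$ groups with sizes $n_k\in\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$. Then $n_k/n\ge1/(2N)$ and $(n_k-1)\varepsilon\le1$. Suppose two inputs differ only in group $k$. Iterating the privacy inequality shows that their output laws satisfy
$$\nu(A)\le e^{n_k\varepsilon}\nu'(A)+n_ke^{(n_k-1)\varepsilon}\delta\le e^{1+\varepsilon}\nu'(A)+\frac{n_k}{2n}.\tag{4}$$

**Step 2: Transport cost.** Fix $\pi$, and write $r_a=r_\pi(a)$ and $R_a=R_\pi(a)$. All sums below range over atoms with $R_a>0$. These atoms satisfy $R_a\ge r_a$.

Give every user in group $k$ the input $\delta_{Y_k}$, where $Y_1,\dots,Y_N$ are i.i.d. from $\pi$. Let $\nu$ be the output law given these inputs. The balls $B_a=B(a,r_a/2)$ are disjoint.

In any coupling, mass at least $(\bar\mu(a)-\nu(B_a))_+$ travels a distance at least $r_a/2$ from $a$. If $B(a,R_a)$ contains no user, all mass arriving in $B_a$ travels at least $R_a/2$. Adding the two resulting lower bounds gives
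$$2^{p+1}W_p^p(\nu,\bar\mu)\ge\sum_a\Big[r_a^p(\bar\mu(a)-\nu(B_a))_++R_a^p\,\nu(B_a)\,\mathbf 1\{\bar\mu(B(a,R_a))=0\}\Big].\tag{5}$$

**Step 3: One atom.** Fix $a$. Let $\mathcal E_0$ be the event that no $Y_k$ lies in $B(a,R_a)$. Let $\mathcal E_k$ be the event that $Y_k=a$ and no other $Y_{k'}$ lies in that ball. These events are disjoint, with $\Pr(\mathcal E_0)\ge1/2$ and $\Pr(\mathcal E_k)\ge\pi(a)/2$.

The groups other than $k$ have the same conditional law given $\mathcal E_0$ as given $\mathcal E_k$. With $b=\mathbb E[\nu(B_a)\mid\mathcal E_0]$, inequality (4) therefore gives
$$\mathbb E[\nu(B_a)\mid\mathcal E_k]\le e^{1+\varepsilon}b+\frac{n_k}{2n}.$$
On $\mathcal E_k$ we have $\bar\mu(a)=n_k/n$. By Jensen's inequality, the term of $a$ in (5) has expectation at least
$$\frac{N\pi(a)r_a^p}2\Big(\frac1{4N}-e^{1+\varepsilon}b\Big)_++\frac{R_a^p\,b}2\ \ge\ \frac1{8e}\min\Big\{\pi(a)r_a^p,\frac{R_a^p}{Ne^\varepsilon}\Big\}.$$
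Summing and optimizing over $\pi$ yields $2^{p+1}U[\mathcal M]^p\ge\Gamma(N,e^\varepsilon)/(8e)$. Since $32e<87$, the bound follows. ∎

## D Proof of Theorem 6

In this appendix, $a\lesssim b$ means $a\le C^pb$. Steps 1–3 prove feasibility and privacy. Steps 4–7 bound the error.

**Step 1: Blocks.** Fix $T$. A *block* is either a leaf containing a point of $T$, or a maximal run of leaves containing none. Blocks of the second kind are *gaps*.

The function $\rho_T$ is constant on each block $G$. Write $t_G$ for the value of $t$ there, and $w_G=2^{-t_G}$. Thus $\rho_T\le w_G<2\rho_T$ on $G$. For a gap, $w_G\ge\rho_T\ge\sigma(G)$.

For every $j\le J$,
$$\#\{\text{level-}j\text{ cells meeting }G\}\le2+K2^{j-t_G}.\tag{6}$$
This is clear for an occupied leaf and for $j\le0$. Otherwise, at most two of these cells extend outside $G$, and each of the others has $\sigma$-mass at least $w_j/K$.

We give each block one or two *suppliers*. For an occupied leaf, choose a training user in it. For a gap, choose a training user in each adjacent leaf. If $T$ is empty, choose user 1. A user supplies at most three blocks, and
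$$\text{every }x\in G\text{ is within }(2Kw_G)^{1/p}\text{ of a supplier of }G,\quad\text{and}\quad D(x)^p\le2Kw_G.\tag{7}$$
For an occupied leaf, this follows from $w_J\le w_G$. If $T$ is empty, it follows from $w_G\ge\sigma(\mathcal X)\ge1/(2K)$. Otherwise consider the cell of $x$ at level $t_G-h-1$, whose weight is $2Kw_G$. It is either $\mathcal X$ or has $\sigma$-mass at least $2w_G>\sigma(G)$. In both cases it contains a leaf adjacent to $G$, which proves (7).

**Step 2: A feasible point.** For a window $I=[t-h,t]$, put $c_j=4^{-\operatorname{dist}(j,I)}$. Summing geometric series and using $h+1\le K$ gives
$$\sum_jc_j\le2K,\qquad\sum_jc_j2^{j-t}\le3,\qquad\sum_jc_jw_j\le3Kw_t.\tag{8}$$

We distribute $H$ among the users. Assigning unit mass at a cell $v$ to user $i$ costs $d(x_i,z_v)^p$. For each of the two divisions of users, proceed as follows.

- Assign each term of $H_1$ and $H_3$ to its own test user. By (8), user $i$ receives mass at most $3$, at cost at most $w_{u(x_i)}+3w_{t(x_i)}$.

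- Assign each outer batch in $H_2$ to its owner. Each owner receives mass at most $2$. The total cost is at most $K^{-1}\sum_{u\in\mathcal U}L(u)^p$.

- Assign each active inner batch $\beta$ to a test user whose target lies in it. Its mass is exactly $1$. Let $L_\beta=\max_{u\in\beta}L(u)$. Every point in its cells is within $L_\beta$ of the owner, so the cost is at most $(2L_\beta)^p$. The preceding batch has $K$ cells, all with $L(u)\ge L_\beta$. The total cost is therefore at most $2^pK^{-1}\sum_{u\in\mathcal U}L(u)^p$.

- For each cell $v$ in $H_4$, choose $x\in v$ attaining the maximum. Assign its mass to the supplier given by (7) for $x$ and its block $G$. The cost per unit is at most $2^p(2Kw_G+w_v)$. By (6) and (8), block $G$ accounts for mass at most
$$K^{-2}\sum_jc_j(2+K2^{j-t_G})\le7/K.$$
The same sum weighted by $w_j$ is at most $8w_G$. Hence the cost for $G$ is $\lesssim w_G$.

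Let $\xi_i$ be the total measure assigned to user $i$, moved to the centers. Its mass $|\xi_i|$ is at least $1$: as a test user, $i$ receives either its term in $H_1$ or, if alone, an entire inner batch. A user receives at most $4$ as a test user and $23$ as a training user. User 1 receives at most $9$ more if one color is absent. Thus $1\le|\xi_i|\le36$.

It follows that $\frac1n\sum_i\xi_i/|\xi_i|$ lies in the polytope. The projection $\nu$ therefore satisfies
$$nW_p^p\Big(\nu,\frac1n\sum_i\delta_{x_i}\Big)\lesssim\sum_{\text{two divisions}}\Big[\sum_{i\text{ test}}\big(w_{u(x_i)}+w_{t(x_i)}\big)+\frac1K\sum_{u\in\mathcal U}L(u)^p+\sum_Gw_G\Big].\tag{9}$$

**Step 3: Privacy.** Fix the coloring and one division. Change the point of user $i$, and mark the new objects with primes. Since targets lie in their windows,
$$H_1\le KH_3,\qquad H_2\le KH_4.$$

Suppose $i$ is a training user. Each count $T[x,z]$ changes by at most one, so each window moves by at most one level. Thus $g_T(x)\le4g_{T'}(x)$ for all $x$, and
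$$H_1+H_2+H_3+H_4\le4(K+1)(H_3'+H_4').$$

Suppose $i$ is a test user. The windows, the target map and the batches are unchanged, and
$$H_4=H_4',\qquad H_2\le KH_4',\qquad H_3\le H_3'+KH_4',\qquad H_1\le KH_3'+KH_2'.$$
In the last inequality, $KH_3'$ covers the other users' terms. If user $i$ has a term in $H_1$, its batch is active without $i$, so $KH_2'$ covers that term.

Adding the two divisions gives $H\le8KH'$. Consequently the projections satisfy
$$\nu\le H/n\le8KH'/n\le288K\nu'.$$
Averaging over colorings preserves this inequality.

**Step 4: Packings of cells.** Write $\Gamma=\Gamma(N,K)$. Let $j_*$ be the largest integer with $w_{j_*}>4\cdot128^p\Gamma$, and put
$$\Lambda=Nw_{j_*}\le8\cdot128^pN\Gamma.$$
If $j_*\le0$, then $\Gamma\gtrsim1$ and the error bound is trivial. Otherwise $j_*\in[\bar J]$ by (3). By convexity of $W_p^p$, it suffices to show that the right side of (9) has expectation $\lesssim\Lambda$ over the coloring.

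Let $\mathcal A$ be a family of disjoint cells with levels in $[j_*]$. Suppose $R_v\in(0,1]$ and $q_v>0$ satisfy, for all $v\in\mathcal A$,
$$q_vw_v\le\frac{R_v^p}K,\qquad\sum_{u\in\mathcal A:\ d(z_u,z_v)<R_v}q_u\le1.\tag{10}$$
Apply Lemma 8 to the centers with $r_v=w_v^{1/p}/64$. It gives $\sum_vq_vw_v<w_{j_*}\max\{N,\sum_vq_v\}$. The left side is at least $w_{j_*}\sum_vq_v$, so the maximum is $N$. Hence
$$\sum_{v\in\mathcal A}q_vw_v\le\Lambda.\tag{11}$$
By (1), the choice $R_v=w_v^{1/p}/64$ and $q_v=64^{-p}/K$ always satisfies (10). Thus
$$\frac1K\sum_{v\in\mathcal A}w_v\le64^p\Lambda.\tag{12}$$

**Step 5: The cost of the windows.** In the construction of $\sigma_{j_*}$, consider the cells at which positive mass was added and at whose ancestors none was added. They are disjoint, carry all the mass, and satisfy $\sigma_{j_*}(v)=w_v/K$. By (12) and the choice of $J$,
$$Nw_J+\sigma(\mathcal X)\lesssim\Lambda.$$

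There are at most $2n+1$ blocks, and no two gaps are adjacent. If $x$ lies $k$ blocks away from $z$, then $T[x,z]\ge\lfloor(k+1)/2\rfloor$. Summing $2^{-T[x,z]}$ over one $x$ from each block gives at most $5$. So, for every $T$,
$$\sum_Gw_G\le2\big((2n+1)w_J+5\sigma(\mathcal X)\big)\lesssim\Lambda.\tag{13}$$

Let $S$ be the multiset of all users' points, and let $T_i$ be the training multiset when $i$ is a test user. From now on, functions evaluated at $x_i$ use $T_i$. Each other user belongs to $T_i$ independently with probability $1/2$, so
$$\mathbb E\,2^{-T_i[x_i,z]}=(3/4)^{S[x_i,z]-1}.$$
Order the users outward from the leaf of $z$ on each side, counting that leaf on one side. The $k$-th user on a side has $S[x_i,z]\ge k$. These expectations therefore sum over $i$ to at most $8$, and
$$\mathbb E\sum_iw_{t(x_i)}\le2\big(nw_J+8\sigma(\mathcal X)\big)\lesssim\Lambda.\tag{14}$$

**Step 6: The cost of the batches.** Fix $T$ and write $\tau=\tau_{j_*}$. The cells $v_{\tau(x)}(x)$ form a partition $\mathcal S$ of $\mathcal X$. We first show that
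$$\frac1K\sum_{v\in\mathcal S}D(z_v)^p\lesssim\Lambda.\tag{15}$$
Cells with $w_v>(D(z_v)/32)^p$ are handled by (12). Let $\mathcal A$ consist of the others.

If $v\in\mathcal A$ has level $j$, then $j\ge2$, and minimality in the definition of $\tau$ shows that $z_v$ is not $j$-crowded. Hence at most $Kw_v/D(z_v)^p$ level-$j$ cells meet $B(z_v,D(z_v)/8)$.

Set $R_v=D(z_v)/32$ and $q_v=R_v^p/(Kw_v)$. To check (10), fix $v$ and let $\mathcal N=\{u\in\mathcal A:d(z_u,z_v)<R_v\}$. Since $D$ is 1-Lipschitz, $D(z_u)/D(z_v)\in[31/32,33/32]$ on $\mathcal N$.

Let $u^*\in\mathcal N$ have the largest level. The centers of the cells in $\mathcal N$ all lie in $B(z_{u^*},D(z_{u^*})/8)$. By disjointness, they lie in distinct cells of the level of $u^*$. Therefore
$$|\mathcal N|\le\frac{Kw_{u^*}}{D(z_{u^*})^p},\qquad q_u\le\frac{D(z_{u^*})^p}{Kw_{u^*}}\quad(u\in\mathcal N).$$
This proves (10), and (11) gives (15).

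Now we bound (2) at $\ell=j_*$. Each $u\in\mathcal U_{j_*}$ has at least one of three types.

1. *$u\in\mathcal S$.* These cells contribute $\lesssim\Lambda$ by (12) and (15).

2. *$u=v_{t_G-h}(x)$ for some $x$ in a block $G$.* By (6), there are at most three such cells per block. By (7), each has $L(u)\le D(x)+2w_u^{1/p}\le3(2Kw_G)^{1/p}$. They contribute $\lesssim\Lambda$ by (13).

3. *$u=v_{t_G}(x)$ for some $x\in G$ with $t_G<\tau(x)$.* There are at most $3K$ such cells per block, so $K^{-1}\sum w_u\lesssim\Lambda$. If $u$ meets $T$, then $L(u)\le2w_u^{1/p}$. Otherwise $u$ lies inside the gap $G$ and has level $t_G$, so these remaining cells are pairwise disjoint. Each contains a cell $v\in\mathcal S$ and satisfies $L(u)\le D(z_v)+2w_u^{1/p}$. By (15), this type also contributes $\lesssim\Lambda$.

Since the algorithm minimizes (2), for every $T$ its choice satisfies
$$Nw_\ell+\frac1K\sum_{u\in\mathcal U}L(u)^p\lesssim\Lambda.\tag{16}$$

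**Step 7: The cost of the targets.** The level of $u(x)$ is at least $\min\{\ell,t(x),\tau(x)\}$. Thus
$$w_{u(x)}\le w_\ell+w_{t(x)}+w_{\tau(x)}.$$
By (14) and (16), it remains to bound $\mathbb E\sum_iw_{\tau(x_i)}$.

Let $\phi(y,R)$ be the largest $w_l$, with $l\in[j_*]$, such that $B(y,R/4)$ contains more than $Kw_l/(2R)^p$ level-$l$ cells. Set $\phi(y,R)=0$ if $R=0$ or no such level exists. We claim that
$$w_{\tau(y)}\le w_{j_*}+2\phi(y,D(y)).\tag{17}$$
Suppose $j=\tau(y)<j_*$, and take a $(j+1)$-crowded point $x\in v_j(y)$. Then $d(x,y)\le D(x)/16$, so $D(x)\le\frac{16}{15}D(y)$. Every level-$(j+1)$ cell meeting $B(x,D(x)/8)$ lies within distance
$$\Big(\frac1{16}+\frac18+\frac1{32}\Big)D(x)<\frac{D(y)}4$$
of $y$. There are more than $Kw_{j+1}/(2D(y))^p$ such cells. This proves (17).

For $k<n$, let $d_{i,k}$ be the distance from $x_i$ to its $k$-th nearest other user, and set $d_{i,n}=1$. The $k-1$ nearest users all share the color of $i$ with probability $2^{1-k}$. Consequently
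$$\mathbb E\,\phi(x_i,D(x_i))\le\sum_{k=1}^n2^{1-k}\phi(x_i,d_{i,k}).$$

Fix $k$ and process the users by increasing $d_{i,k}$. At most $k-1$ other users are closer than $d_{i,k}$ to user $i$. A greedy assignment therefore divides the users into $k$ classes such that, for distinct users in one class,
$$d(x_i,x_{i'})\ge\max\{d_{i,k},d_{i',k}\}.$$

Fix a class. For each member with $\phi(x_i,d_{i,k})>0$, take the cells witnessing that value, say $M_i$ of them. Give these cells $R_v=d_{i,k}/2$ and $q_v=4^{-p}/M_i$. The definition of $\phi$ gives $q_vw_v\le R_v^p/K$. Cells of different users $i,i'$ are at distance at least $\frac12\max\{d_{i,k},d_{i',k}\}$, so they are disjoint and (10) holds.

By (11), the values $\phi(x_i,d_{i,k})$ sum to at most $4^p\Lambda$ over the class. Hence
$$\mathbb E\sum_iw_{\tau(x_i)}\le\Lambda+2\cdot4^p\Lambda\sum_{k\ge1}k2^{1-k}\lesssim\Lambda.$$
Together with (13), (14) and (16), this bounds the expectation of every term in (9). ∎

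## E Proof of the Upper Bound in Theorem 2(b)

Write $\Gamma=\Gamma(N,e^\varepsilon)$.

**Step 1: Reduction to points of a finite space.** Choose a finite $\Gamma^{1/p}$-net $\mathcal Y\subseteq\mathcal X$ containing two points at distance $1$. If $\mathcal X$ is finite, take $\mathcal Y=\mathcal X$. Restricting to $\mathcal Y$ cannot increase the supremum defining $\Gamma$.

Draw one point independently from each $\mu_i$ and round it to $\mathcal Y$. Apply the private mechanism of Step 2, and move its output to a nearest point of $\mathcal V$. These operations preserve privacy. The expected empirical measure of the draws is $\bar\mu$. By convexity and the triangle inequality, the error exceeds the worst-case error on $\mathcal Y$ by at most $\Gamma^{1/p}+\Delta$.

**Step 2: Choice of parameters.** If $e^\varepsilon\ge288$, then $N=n$. Run Algorithm 1 with the largest power of two $K\le e^\varepsilon/288$. By (3), $\Gamma(N,K)\le576\Gamma$, so Theorem 6 gives the result.

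If $e^\varepsilon<288$, put $n'=\lfloor n\min\{\varepsilon,1\}/287\rfloor$. When $n'=0$, we have $N\le287$. Then (3) bounds $\Gamma$ below by an absolute constant, and a constant output suffices.

Otherwise $n'\le N\le574n'$. Run Algorithm 1 with parameters $N$ and $K=1$ on a uniformly random set of $n'$ users. Subsampling without replacement turns an $\varepsilon_0$-DP mechanism into a $\log(1+\frac{n'}n(e^{\varepsilon_0}-1))$-DP mechanism (Balle et al., 2018). Here this budget is $\log(1+287n'/n)\le\varepsilon$.

The subsample's empirical measure has the full empirical measure as its mean. By convexity, Theorem 6 and (3), the $p$-th power of the error is at most $574\cdot288\,C^p\Gamma$. ∎

## F Proofs of the Corollaries

Write $K=e^\varepsilon$ and $\Gamma=\Gamma(N,K)$.

**Proof of Corollary 3.** Let $P$ be the supremum in the statement. Only atoms with $\pi(a)\le1/(2N)$ contribute to $\Gamma$. Their contribution is at most $1/N$ times the sum of the $N$ largest values of $r_\pi(a)^p$, or of all values if there are fewer. Passing to a subset can only increase nearest-neighbor distances. Thus $\Gamma\le P/N$.

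Conversely, given $A$, choose $o\in A$ with the smallest nearest-neighbor distance. Put mass $1/(2N)$ at every other point and the rest at $o$. Each $a\ne o$ has $R_\pi(a)\ge r_\pi(a)$ and contributes at least $r_\pi(a)^p/(eN)$. These points account for at least half of the sum over $A$, so $\Gamma\ge P/(2eN)$. ∎

**Proof of Corollary 4.** Here $\lesssim$ hides a factor $C(s,\kappa)^p$. Fix $\pi$ and abbreviate its radii by $r_a$ and $R_a$. The balls $B(a,r_a/2)$ are disjoint, so $\sum_ar_a^s\le2^s\kappa$.

For any $y$, the atoms with $d(y,a)<R_a/2$ have total $\pi$-mass at most $1/(2N)$. Indeed, they all lie in $B(a^*,R_{a^*})$, where $a^*$ has the largest radius among them. Integrating over $y$ with respect to $\lambda$ gives $\sum_a\pi(a)R_a^s\le2^s\kappa/N$.

Let $\theta=p/(s+p)$. The bound $\min\{x,y\}\le x^{1-\theta}y^\theta$ and Hölder's inequality give
$$\sum_a\min\Big\{\pi(a)r_a^p,\frac{R_a^p}{NK}\Big\}\le(NK)^{-\theta}\Big(\sum_ar_a^s\Big)^\theta\Big(\sum_a\pi(a)R_a^{p^2/s}\Big)^{1-\theta}.$$
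If $p\le s$, the last sum is $\lesssim N^{-p^2/s^2}$ by Jensen's inequality. If $p\ge s$, it is $\lesssim N^{-1}$ because $R_a\le1$. Hence
$$\Gamma\lesssim N^{-\min\{p/s,1\}}K^{-\theta}.$$

For the reverse bound, let $M\in\{1,N\}$, $R=M^{-1/s}$ and $r=RK^{-1/(s+p)}$. Let $A$ be maximal with pairwise distances at least $r$. Comparing volumes gives $\kappa^{-1}r^{-s}\le|A|\le\kappa2^sr^{-s}$, and every ball of radius $R$ contains at most $\kappa^24^s(R/r)^s$ points of $A$.

Apply Lemma 8 with $r_a=r$, $R_a=R$ and $q_a=\kappa^{-2}4^{-s}(r/R)^s$. Since $M\lesssim\sum_aq_a\le M$, we obtain
$$\Gamma\gtrsim\frac{Mr^p}N=\frac{M^{1-p/s}}NK^{-\theta}.$$
The better of the two values of $M$ matches the upper bound.

For the discrete metric with $p=1$, the definition gives $\Gamma\le\min\{1,k/(NK)\}$. Lemma 8 with $A=\mathcal X$, $r_a=R_a=1$ and $q_a=1/K$ gives the reverse bound up to a factor of $8$. ∎

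**Proof of Corollary 5.** The mechanism of Appendix E is an $\varepsilon$-DP function of one independent draw per user. Taking every $\mu_i=\mu$ gives the upper bound.

For the lower bound, take an $\varepsilon$-DP algorithm on $n$ records. Define a mechanism for $N$ users by running it on $n$ i.i.d. draws from their average distribution. Changing one user changes that average by at most $1/N$ in total variation.

We bound the privacy of this mechanism in the spirit of Karwa and Vadhan (2018). With all other records fixed, the probability $F(x)$ of an output event satisfies $\sup F\le e^\varepsilon\inf F$. Changing the law of that record therefore multiplies the mean of $F$ by at most $1+(e^\varepsilon-1)/N$. Changing all $n$ laws multiplies it by at most
$$(1+2\varepsilon/N)^n\le e^2.$$
The new mechanism is thus $2$-DP. By Theorem 2, its error is at least $\Gamma(N,e^2)^{1/p}/87$, and (3) gives $\Gamma(N,e^2)\ge e^{-2}\Gamma$. ∎
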